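# BEYOND FORWARD ERROR: A SQUARE-ROOT LAW FOR PAIRED ROUNDING IN MUON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When do the rounding errors of two nearby Muon updates cancel? We answer this question for the quintic Newton–Schulz routine on $n\times n$ matrices in generic orientation. Let $u$ be the relative spacing of the number format, and let two inputs differ by a relative amount $\delta$ between roughly $u/n$ and $u$. After $d$ rounded stages, the error in their computed difference has order $u(\delta/u)^{2^{-d}}$, until it reaches order $u$. The lower bound holds for every entrywise coupling of stochastic rounding, and shared seeds attain it. A change in the last bit of one input entry alters a constant fraction of all entries after $\log_2\log_2n+O(1)$ stages. We then prove the same laws for deterministic rounding to nearest. At fixed depth, after a polynomially small Gaussian perturbation of the input, $O(\log n)$ bits make all rounding errors jointly close to independent uniform variables. This order of precision is necessary.

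## 1 INTRODUCTION

Muon approximates the polar factor of a momentum matrix by a few low-precision polynomial rounds (Jordan et al., 2024). Experiments that explain its behavior often compare the outputs at two nearby inputs. Anonymous (2026) rotate a candidate while holding its spectrum and ideal polar factor fixed, and find that BF16 arithmetic destroys the resulting difference. In their Table 7, a sixteenfold smaller rotation only halves the absolute numerical residual. Their sign-preservation bound takes this residual as given, and their counterexample to paired fidelity uses an artificial smooth map.

This leaves a quantitative question: *how much rounding error survives when two nearby runs of the routine are subtracted?* If the runs commit nearly the same errors, common inputs and common seeds can resolve effects far below the working precision. If they do not, pairing offers little protection.

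The mechanism has two parts. A discrepancy of $\tau$ grid spacings changes a fraction $\tau$ of the rounding decisions. A matrix product then spreads these sparse changes into a dense discrepancy of $\sqrt\tau$ spacings. The difficulty is that the routine multiplies its own rounded iterates. There are no fresh random weights to do the spreading, and under rounding to nearest there is no fresh randomness at all.

This paper has three results:

- **A sharp law for paired error.** Each stored stage halves the exponent of $\delta/u$. The constants are independent of dimension, and of depth up to saturation. The lower bound also reaches the first-order loss response (Section 3).
- **An avalanche from one bit.** One flipped bit produces paired error of order $u\,n^{-2^{2-d}}$, which saturates at depth $\log_2\log_2n+O(1)$ (Section 4).
- **Independence of deterministic rounding errors.** For smoothed inputs, we derive the independent uniform error model for the entire computation at logarithmic precision. Both laws then transfer to rounding to nearest (Section 5).

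## 2 Related work

**Square-root amplification.** The square-root recursion is known for infinitely wide networks with independent random layers and discontinuous activations. Blumenfeld et al. (2019) analyze the singular correlation map of quantized networks. Bietti & Bach (2021, Corollary 10) and Di Lillo et al. (2025) obtain exponents that halve with each step-activation layer. For floating-point pipelines, *Cotangent Caching* (2026, Appendix B.3) derives $\delta\mapsto\sqrt{u\delta}$ heuristically and compares it with measurements. Islam et al. (2026) observe numerical avalanches in language models. Our contribution is a two-sided, finite-dimensional theorem for an algorithm without random weights, including the one-bit regime.

**Probabilistic rounding analysis.** Higham & Mary (2019) assume independent centered errors, and Connolly et al. (2021) show that stochastic rounding supplies mean independence. For deterministic rounding, Diamond & Vladimirov (1998) prove asymptotic independence under nonresonance conditions as the grid is refined at fixed dimension. We share that Fourier viewpoint. The new ingredient is a quantitative nonresonance bound that handles order $dn^2$ errors with only $O_d(\log n)$ bits.

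**Polar computation and proof tools.** Our results permit round-dependent quintic coefficients, as used in Polar Express (Amsel et al., 2026). The nonresonance proof adapts the Vandermonde comparison behind transfinite diameter (Zaharjuta, 1975) and the quadratic weights used to degenerate matrix multiplication (Strassen, 1987).

## 3 Each rounding halves the exponent of the paired error

We first specify the arithmetic and then compare two runs on nearby inputs.

### 3.1 A paired comparison

One round maps $X\in\mathbb R^{n\times n}$ to $X^+$ through

$$A=XX^\top,\qquad B=\beta A+\gamma A^2,\qquad X^+=\alpha X+BX.\tag{1}$$

Muon uses $(\alpha,\beta,\gamma)=(3.4445,-4.775,2.0315)$. We allow the coefficients to vary between rounds, with $|\alpha|,|\beta|,|\gamma|,1/|\gamma|\le K$. List the successive matrices as stages $Z_1=X$, $Z_2=A$, $Z_3=B$, $Z_4=X^+,\ldots$, and write $Z_j=F_j(Z_{<j})$. Thus $k$ rounds have $d=3k+1$ stages.

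With $p$ significant bits and unbounded exponent range, set $u=2^{1-p}$. The grid spacing at $y\ne0$ is $h(y)=u2^{\lfloor\log_2|y|\rfloor}$. Each stage is accumulated exactly and rounded once when stored:

$$Y_1=X,\qquad Y_j=F_j(\widehat Z_{<j}),\qquad \widehat Z_\iota=h(Y_\iota)\left\lfloor \frac{Y_\iota}{h(Y_\iota)}+\omega_\iota\right\rfloor.\tag{2}$$

Here $\iota=(j,a,b)$ indexes an entry, mirrored entries of symmetric stages are identified, and zero is stored exactly. Independent uniform seeds $\omega_\iota\in[0,1)$ give stochastic rounding. The choice $\omega_\iota=1/2$ gives rounding to nearest, for which the tie rule will not matter.

Primes denote a second run at $X'=X+\Delta$. In an *entrywise coupling*, given the earlier stages, the pairs $(\omega_\iota,\omega'_\iota)$ within a stage are independent and have uniform marginals. *Shared seeds* means $\omega'=\omega$. The paired error is

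$$\mathcal E_d=n^{-1/2}\big\|(\widehat Z'_d-\widehat Z_d)-(Z'_d-Z_d)\big\|_F.\tag{3}$$

Throughout, $c,C>0$ and implied constants depend only on $K$. We assume $n\ge C$ and $1\le d\le\frac13\log_2n$.

Diagonal matrices do not spread errors between entries, so a lower bound needs a condition on orientation.

**Definition 1 (Regular inputs).** An off-diagonal entry $z$ of an exact stage is *good* if $|z|\le K/\sqrt n$ and $|z|$ is at least $1/(K\sqrt n)$ from every $2^i$, $i\in\mathbb Z$. The input is *regular* if, for all $j\le d$, we have $\|Z_j\|_{\rm op}\le K$ and at least 99% of each row and column of $Z_j$ is good. A perturbation $\Delta$ is *spread* if at least half its entries have modulus at least $\|\Delta\|_F/(Kn)$.

These conditions involve only exact arithmetic. They hold on generically oriented fixed-polar fibers, including for rotations of only a few singular coordinates.

**Proposition 2 (Generic orientation).** *Let $X=U\Sigma V^\top$ with independent Haar orthogonal $U,V$. Suppose that at each stage the $n$ scalar iterates of the singular values are bounded by $K_0$ and have empirical variance at least $1/K_0$. Fix an orthogonal $R$ with $R\Sigma R^\top\ne\Sigma$. For $K$ sufficiently large in terms of $K_0$, with probability at least $0.99$, $X$ is regular and $\Delta=U(R\Sigma R^\top-\Sigma)V^\top$ is spread.*

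Muon's quintic preserves $[0,1.21]$ and maps each of $[0.68,0.76]$ and $[1.03,1.137]$ into the other. The corresponding values of $A$ and $B$ are also separated. A spectrum in $[0,1.21]$ with a fixed fraction in each band therefore admits one $K_0$ for all depths.

### 3.2 The square-root law

**Theorem 3 (Square-root law).** *Let $X$ be regular and let $\Delta$ be spread. Suppose*

$$p\ge\tfrac12\log_2n+Cd,\tag{4}$$

*and that $\tau=\|\Delta\|_F/(u\sqrt n)$ lies in $[C/n,1/C]$. Put $d_*=\log_2\log_2(1/\tau)$. With shared seeds, with probability at least $0.99$,*

$$c\,u\,\tau^{2^{-d}}\ \le\ \mathcal E_d\ \le\ C^{1+(d-d_*)_+}\,u\,\tau^{2^{-d}}.\tag{5}$$

*The lower bound holds for every entrywise coupling.*

The quantity $\log_2(1/\tau)$ counts the bits beyond the working precision on which the inputs agree. Each stage halves this count, up to an additive constant that does not accumulate before saturation. For five rounds, the exponent in Equation (5) is $1/65536$. The lower bound does not require the exact iteration to expand perturbations.

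The leading realization bias in Anonymous (2026, Proposition 5) is the step size times the inner product of an endpoint gradient with the computed difference. The cascade survives this projection.

**Corollary 4 (Loss-level resolution).** *In Theorem 3, let $d=3k+1\ge4$. Fix a matrix $G_P$ with at least half of each row of modulus at least $\|G_P\|_F/(Kn)$. For every entrywise coupling and every fixed $y\in\mathbb R$, with probability at least $0.99$,*

$$\big|\langle G_P,\widehat Z'_d-\widehat Z_d\rangle_F-y\big|\ge c\,\|G_P\|_F\,n^{-1/2}\,u\,\tau^{2^{-d}}.\tag{6}$$

In particular, this bound applies when $y$ is the exact finite-round response.

## 4 One flipped bit reaches the whole matrix

We next consider the smallest representable change to a single entry.

**Theorem 5 (One-bit avalanche).** *Let $X$ be regular, assume Equation (4), and let $d\ge4$. Let $\Delta$ add one grid spacing to one good entry of $X$. Put $d_*=\log_2\log_2n$. With shared seeds, with probability at least $0.99$,*

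$$c\,u\,n^{-2^{2-d}}\ \le\ \mathcal E_d\ \le\ C^{1+(d-d_*)_+}\,u\,n^{-2^{2-d}},\tag{7}$$

*and $\widehat Z_d$ and $\widehat Z'_d$ differ in at least $c\,n^{2-2^{3-d}}$ entries.*

The first stages spread more slowly than the dense recursion predicts. In the proof, one change creates order $\sqrt n$ changes in a row and column of $A$. These create order $n$ changes across the rows of $B$, after which the square-root recursion takes over.

## 5 Rounding to nearest obeys the same laws

Under rounding to nearest, the stored input determines every later error. We show that these errors are nevertheless jointly close to independent.

**Theorem 6 (Independence at logarithmic precision).** *Let $\bar X$ be any matrix with $\|Z_j(\bar X)\|_{\rm op}\le K$ for $j\le d$. Let $X=\bar X+\sigma G$, where $G$ has independent standard Gaussian entries and $0<\sigma\le n^{-C}$. Round to nearest with*

$$p\ge2^{Cd^2}\log_2(1/\sigma).\tag{8}$$

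*(i) The normalized errors $(\widehat Z_\iota-Y_\iota)/h(Y_\iota)$ can be coupled with independent uniform variables on $[-1/2,1/2]$ so that, with probability at least $1-\sigma$, all of them agree to within $\sigma$.*

*(ii) If $(\bar X,\Delta)$ satisfies the hypotheses of Theorem 3, Corollary 4, or Theorem 5, the corresponding conclusion holds for the deterministic runs at $X$ and $X+\Delta$ with probability at least $0.98$.*

For inverse-polynomial $\sigma$, this requires $O(\log n)$ bits at fixed depth and $2^{O((\log\log n)^2)}$ bits at the saturation depth of Theorem 5.

The logarithm in part (i) is necessary for $d\ge2$. With high probability all input entries have modulus in $[\sigma^3,2K]$, so the stored input takes at most $(C2^p\log(1/\sigma))^{n^2}$ values. Each value determines at least $(d-1)n^2/2$ later errors. The $\sigma$-neighborhoods of these error vectors must cover half the unit cube, which forces

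$$p\ge\tfrac{d-1}{2}\log_2\tfrac1{2\sigma}-O(\log\log\tfrac1\sigma).$$

The main step in the proof excludes approximate integer relations among the gradients of all intermediate entries. We group relations by the rank $r$ of their coefficient matrices. Their number is exponential in $rn$, and we prove a small-ball bound whose exponent is also proportional to $rn$ (Appendix B).

## 6 Conclusion

For generically oriented inputs, cancellation between nearby runs disappears after doubly logarithmically many stages. Sharing seeds does not prevent this, and deterministic rounding behaves in the same way on smoothed inputs.

The results are asymptotic and concern square matrices with exact accumulation. Regularity puts the bulk singular values at order one, so it excludes the early, nearly linear rounds that follow Frobenius normalization. The constants, especially in Equation (8), do not certify eight-bit BF16 or predict the values measured by Anonymous (2026). Proving the deterministic law at a precision independent of $n$ remains open.

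## A PROOFS FOR THE CASCADE

Write $\|x\|_{\mathbb T}=\operatorname{dist}(x,\mathbb Z)$ and $\chi(x)=e^{2\pi ix}$. Both appendices use two standard facts.

- The Fejér kernel $\sum_{|m|<M}(1-|m|/M)\chi(mx)$ is a probability density on $\mathbb R/\mathbb Z$. It is at least $4M/\pi^2$ when $\|x\|_{\mathbb T}\le1/(2M)$, and its mass on $\|x\|_{\mathbb T}>\epsilon$ is at most $1/(2M\epsilon)$.
- A nonzero polynomial $P$ of degree at most $D$ in independent Gaussians satisfies $\Pr(|P|\le\epsilon\|P\|_{L^2})\le CD\epsilon^{1/D}$ (Carbery & Wright, 2001).

### A.1 Stability and the upper bounds

Each $F_j$ is quadratic in at most two earlier stages. On arguments of operator norm at most $4K$, it is $C$-Lipschitz in Frobenius norm. Rounding changes $y$ by at most $u|y|$. Since $\|\Delta\|_F\le u\sqrt n$, induction gives, for all seeds,

$$\|M-Z_j\|_F\le C^ju\sqrt n\quad\text{for }M\in\{Z'_j,Y_j,Y'_j,\widehat Z_j,\widehat Z'_j\}.\tag{9}$$

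A large enough constant in Equation (4) makes the right side smaller than any prescribed constant. This also keeps the induction within the stated operator-norm range.

With a fixed seed, rounding is nondecreasing in $y$, and on average over the seed it is unbiased. Shared seeds therefore give $\mathbb E|\hat y'-\hat y|=|y'-y|$. Since $|\hat y'-\hat y|\le|y'-y|+u(|y|+|y'|)$,

$$\mathbb E|\hat y'-\hat y|^2\le|y'-y|^2+u(|y|+|y'|)|y'-y|.\tag{10}$$

Let $nu^2e_j^2$ be the maximum of $\mathbb E\|\widehat Z'_i-\widehat Z_i\|_F^2$ and $\|Z'_i-Z_i\|_F^2$ over $i\le j$, and put $e_0=\tau$. Summing Equation (10) and applying Cauchy–Schwarz gives

$$e_j\le L\max(e_{j-1},\sqrt{e_{j-1}})\tag{11}$$

for a constant $L\ge2$. Hence $e_j\le L^2\tau^{2^{-j}}$ as long as the preceding bound is at most one, which holds for $j\le d_*-\log_2\log_2L$. Each later step costs at most one more factor $L$. Markov's inequality proves the upper bound in Equation (5) with probability $0.999$.

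For Theorem 5, put $\mathsf D_j=\widehat Z'_j-\widehat Z_j$, and let $\|\cdot\|_1$ be the sum of absolute entries. The perturbed entry keeps its grid spacing, so $\mathsf D_1=\Delta$. The matrix $Y'_2-Y_2$ is supported on one row and column and has Frobenius norm at most $Cu/\sqrt n$. Thus $\mathbb E\|\mathsf D_2\|_1\le Cu$, and Equation (10) gives $\mathbb E\|\mathsf D_2\|_F^2\le Cu^2$. Next,

$$Y'_3-Y_3=\beta\mathsf D_2+\gamma(\mathsf D_2\widehat Z'_2+\widehat Z_2\mathsf D_2).$$

All rows and columns of the stages have bounded Euclidean norm. Expanding the products and applying Cauchy–Schwarz to the index not carried by $\mathsf D_2$ yields

$$\sum_{a,b}(|Y_{3,ab}|+|Y'_{3,ab}|)\,|Y'_{3,ab}-Y_{3,ab}|\le C\|\mathsf D_2\|_1.$$

Equation (10) now gives $e_3\le Cn^{-1/2}$. Iterating Equation (11) from stage three proves the upper bound in Equation (7).

### A.2 One product spreads the changed decisions

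Call a good entry *clean* if both $Y_\iota$ and $Y'_\iota$ are within $1/(2K\sqrt n)$ of $Z_\iota$. At a clean entry, both runs use the spacing $h_\iota=h(Z_\iota)\asymp u/\sqrt n$. Their stored values have the same sign and modulus of order $n^{-1/2}$.

By Equation (9), at most $\kappa n$ good entries of a whole stage are unclean, where $\kappa\le1/400$ is as small a constant as we wish. Each row and column therefore has at most $n/80$ entries that are not clean. Define

$$q_\iota=\big\|(Y'_\iota-Y_\iota)/h_\iota\big\|_{\mathbb T}\ \text{ at clean entries},\qquad q_\iota=0\ \text{ elsewhere},\qquad N_{j,a}=\sum_bq_{j,ab}.$$

These quantities, and cleanliness at stage $j$, are determined before that stage is rounded.

At a clean entry, let $I,I'\in\{0,1\}$ indicate upward rounding. Given the earlier stages, the mean of $I'-I$ equals $(Y'_\iota-Y_\iota)/h_\iota$ modulo one. Since $I'-I\in\{-1,0,1\}$, every entrywise coupling satisfies

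$$\Pr(I'-I\ne z)\ge q_\iota/2\qquad\text{for all }z\in\mathbb Z.\tag{12}$$

**Lemma 7 (One product).** *Condition on the stages before $j<d$, and suppose $N=N_{j,a}>0$.*

*(i) For $0<\epsilon\le1/2$, except with probability $C(\epsilon+N^{-1/2})$, at least $3n/4$ columns $b$ satisfy $q_{j+1,ab}\ge\epsilon\sqrt{N/n}$.*

*(ii) For each $c_0>0$ there is $c_1=c_1(c_0,K)>0$ such that, if $N\ge c_0$ and $\kappa\le c_1$, then $N_{j+1,a}\ge c_1\sqrt n$ with probability at least $c_1$.*

*Proof.* The product in stage $j+1$ is $\gamma_0\widehat Z_j\widehat W$, where $\gamma_0\in\{1,\gamma\}$ and $W$ is the current $X^\top$, $A$, or $X$. Let $\mathcal S_b$ contain the indices $s$ for which $(Z_j)_{as}$ and $W_{sb}$ are both clean. Each row of $W$ has at most $n/80$ unclean entries. By averaging, all but $n/40$ columns satisfy $\sum_{s\in\mathcal S_b}q_{j,as}\ge N/2$. At least $0.9n$ columns have this property and a good entry $(j+1,a,b)$.

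Fix such a column, so that $b\ne a$. Condition on all stage-$j$ seeds except those at $(a,s)$ with $s\in\mathcal S_b$. The multipliers $\widehat W_{sb}$ and $\widehat W'_{sb}$ are now fixed. This includes the product $A^2$: diagonal entries are never clean, so in that case $a,b\notin\mathcal S_b$. Consequently,

$$\zeta_b:=\frac{Y'_{j+1,ab}-Y_{j+1,ab}}{h_{j+1,ab}}=\text{constant}+\sum_{s\in\mathcal S_b}(w'_sI'_s-w_sI_s).$$

The summands are independent. The weights $w_s,w'_s$ have the same sign and modulus of order $n^{-1/2}$.

Take two independent copies of one summand. By Equation (12), their values of $I'_s-I_s$ differ with probability at least $q_{j,as}/2$. The summands then differ by $\pm w_s$, $\pm w'_s$, or $\pm(w_s+w'_s)$. Using $1-\cos2\pi x\ge8x^2$ for $|x|\le1/2$, multiplying over $s$, and removing the extra conditioning, we obtain

$$|\mathbb E\chi(m\zeta_b)|\le\exp(-cNm^2/n)\qquad\text{for }|m|\le c\sqrt n.\tag{13}$$

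For $1\le M\le c\sqrt n$, the Fejér kernel gives

$$\Pr\big(\|\zeta_b\|_{\mathbb T}\le1/(2M)\big)\le CM^{-1}\sqrt{n/N}.$$

Choose $M=\lfloor\min(c\sqrt n,(2\epsilon)^{-1}\sqrt{n/N})\rfloor$. Each selected column then has $\|\zeta_b\|_{\mathbb T}<\epsilon\sqrt{N/n}$ with probability at most $C(\epsilon+N^{-1/2})$. By Markov's inequality, at most $n/10$ columns do so, outside an event of the same order of probability. Removing the unclean entries proves (i).

For (ii), take $m=\lfloor c\sqrt n\rfloor$. Equation (13) gives $|\mathbb E\chi(m\zeta_b)|\le1-c_2$ for some $c_2(c_0,K)>0$. Thus $c_2\le2\pi mx+2\Pr(\|\zeta_b\|_{\mathbb T}\ge x)$. At $x=c_2/(4\pi m)$, the expected number of selected columns with $\|\zeta_b\|_{\mathbb T}\ge x$ is at least $c_2n/5$. With probability at least $c_2/10$, there are at least $c_2n/10$ of them. Removing $\kappa n$ entries proves the claim. □

### A.3 Iteration and the lower bounds

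**Lemma 8 (Iteration).** *Given the stages before $j\le d$, suppose at least $cn$ rows have $N_{j,a}\ge nf$, where $nf$ exceeds a sufficiently large constant. Put $f_*=f^{2^{j-d}}$. For each fixed matrix $W$, with probability at least $0.999$, at least $c'n^2f_*$ entries of $\widehat Z'_d-\widehat Z_d-W$ have modulus at least $c'u/\sqrt n$. Here $c'>0$ depends only on $c$ and $K$.*

*Proof.* Set $\epsilon_i=\epsilon(d-i)^{-2}$, $f_j=f$, and $f_{i+1}=\frac34\epsilon_i\sqrt{f_i}$. Then

$$f_d=f_*\prod_{v=1}^{d-j}\left(\frac{3\epsilon}{4v^2}\right)^{2^{1-v}}\ge c\epsilon^2f_*,$$

and $f_i\ge c\epsilon^2d^{-4}n^{-1/2}$ for $i>j$. Apply Lemma 7(i) successively to one row. It maintains $N_{i,a}\ge nf_i$ except with total probability

$$C\big(\epsilon+(nf)^{-1/2}+\epsilon^{-1}d^3n^{-1/4}\big).$$

Choose a small constant $\epsilon$, and then large $nf$ and $n$, to make this at most $10^{-4}$. With probability at least $1-2\cdot10^{-4}$, half the starting rows succeed. In that event $\sum_aN_{d,a}\ge cn^2f_*$.

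Condition on the stages before $d$. A clean entry of $\widehat Z'_d-\widehat Z_d-W$ has the form $h_\iota(I'-I+x)$ with $x$ fixed. At most one integer value of $I'-I$ makes its modulus less than $h_\iota/2$. By Equation (12), the modulus is at least $h_\iota/2$ with probability at least $q_\iota/2$. These events are independent across unmirrored entries, and their expected number is at least $cn^2f_*\ge cn$. Chebyshev's inequality completes the proof. □

*Proof of Theorem 3.* At most $n^2/16$ entries of $\Delta$ exceed $4\tau u/\sqrt n$ in modulus. Since $\Delta$ is spread, at least $n^2/3$ clean entries have $c\tau\le|\Delta_{ab}|/h_{1,ab}\le1/2$. At least $n/5$ rows contain $n/6$ such entries, so they have $N_{1,a}\ge cn\tau$. Apply Lemma 8 with $j=1$, $f=c\tau$, and $W=Z'_d-Z_d$. This gives $\mathcal E_d\ge cu\sqrt{f_*}\ge cu\tau^{2^{-d}}$. Appendix A.1 supplies the upper bound. □

*Proof of Corollary 4.* In the proof of Lemma 8, each successful row has $3n/4$ entries with $q_{d,ab}\ge cf_*$. At least $n/4$ of these meet large entries of $G_P$. Given the earlier stages, the inner product in Equation (6) is a sum of independent variables. By Equation (12), at least $cn^2$ of them miss each interval of length $\lambda=c\|G_P\|_Fun^{-3/2}$ with probability at least $cf_*$.

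The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that if independent summands miss each interval of length $\lambda$ with probabilities at least $b_i$, then their sum hits an interval of length $L\ge\lambda$ with probability at most $CL/(\lambda\sqrt{\sum_i b_i})$. Take $L$ to be a small constant times $\lambda n\sqrt{f_*}$. □

*Proof of Theorem 5.* Let $(a,s)$ be the changed entry and $h$ its spacing. For $b\ne a$, we have $Y'_{2,ab}-Y_{2,ab}=h\widehat Z_{1,bs}$. For at least $0.97n$ indices $b$, both $(1,b,s)$ and $(2,a,b)$ are clean. At these indices, independently, $\mathsf D_{2,ab}$ equals $\pm h_{2,ab}$ with probability of order $n^{-1/2}$ and is zero otherwise. With probability $1-o(1)$, the changed indices form a set $\mathcal B$ of size of order $\sqrt n$. The unchanged ones then form a set $\mathcal C$ of size at least $0.96n$.

The matrix $\mathsf D_2$ is supported on row and column $a$. Hence, for $v\in\mathcal C$ and $b\in\mathcal B$,

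$$Y'_{3,vb}-Y_{3,vb}=\pm\gamma\,\widehat Z_{2,va}\,h_{2,ab}.$$

For each $b\in\mathcal B$, at least $0.94n$ of these entries are clean, and they have $q_{3,vb}\asymp n^{-1/2}$. By averaging, at least $n/2$ rows contain $|\mathcal B|/2$ such entries. These rows satisfy $N_{3,v}\ge c_0$, with $c_0$ independent of $\kappa$.

Condition on the first two stages. By Lemma 7(ii), each of these rows has $N_{4,v}\ge c_1\sqrt n$ with probability at least $c_1$. The indicator of this event depends only on the stage-three seeds in row $v$. Each seed belongs to at most two rows. The orthogonal Hoeffding decomposition therefore bounds the variance of the sum of indicators by twice the sum of their variances, which is at most $n/2$. With probability $1-o(1)$, at least $cn$ rows succeed.

Apply Lemma 8 with $j=4$ and $f=c_1n^{-1/2}$, once with $W=Z'_d-Z_d$ and once with $W=0$. Since $f_*\asymp n^{-2^{3-d}}$, this proves both lower bounds. □

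### A.4 Generic orientations

*Proof of Proposition 2.* Let $z_1,\ldots,z_n$ be the scalar values at one stage. Consider row $a$, omitting its diagonal entry if the stage is symmetric. Given its length, it is uniform on a sphere by orthogonal invariance. Its squared length is $\sum_i z_i^2U_{ai}^2$, minus $(\sum_i z_iU_{ai}^2)^2$ at a symmetric stage. Concentration of Lipschitz functions on the sphere puts this length in $[(2K_0)^{-1/2},K_0]$, except with probability $e^{-cn}$.

Given such a length, each coordinate multiplied by $\sqrt n$ has density and variance bounded in terms of $K_0$. It lies within $1/K$ of the rescaled set of values that are not good with probability $O_{K_0}((\log K)/K)$. Choose $K$ to make this less than $1/400$. Majorize the indicator of that set by a $K$-Lipschitz function with values in $[0,1]$, supported on its $1/K$-neighborhood. Spherical concentration for the coordinate average shows that 99% of the row is good, except with probability $e^{-cn}$. Columns are treated identically, and a union bound proves regularity.

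Put $\Delta_0=R\Sigma R^\top-\Sigma$. Each entry of $\Delta$ is distributed as $g^\top\Delta_0g'/(\|g\|\|g'\|)$ for independent standard Gaussian vectors. By Carbery–Wright, its modulus is below $\|\Delta\|_F/(Kn)$ with probability at most $C_0K^{-1/2}+o(1)$, where $C_0$ is absolute. Markov's inequality shows that $\Delta$ is spread with the required probability. □

## B PROOFS FOR DETERMINISTIC ROUNDING

Let $w_\ell(X)=XX^\top X\cdots$ be the alternating word with $\ell$ letters, and put $D=2^d$. The standing assumptions give $n\ge8D^2$. Each stage is a linear combination of such words. The degrees $1,2,4,5,10,20,25,\ldots$ increase strictly and are at most $D$, and the leading coefficients have modulus at least $K^{-D}$.

### B.1 A simultaneous small-ball bound

Carbery–Wright controls one polynomial. We need an exponent that grows with the number of polynomials, whatever their lower-order terms.

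**Lemma 9 (Disjoint leading monomials).** *Partition $N=kR$ variables into sets $A_1,\ldots,A_R$ of size $k$. Suppose real polynomials $g_i$ have leading terms $\prod_{v\in A_i}x_v$ in a monomial order that refines total degree. For standard Gaussian $x$ and $0<\theta\le1$,*

$$\Pr\big(|g_i(x)|\le\theta\text{ for all }i\big)\le8^N\theta^{R/(2k)}.\tag{14}$$

*Proof.* We first claim that every measurable $E\subset[0,1]^N$ of positive volume admits numbers $m_v\in(0,1]$ with

$$\prod_v\sqrt{m_v}\ge2^{-N}|E|,\qquad \sup_E|P|\ge\prod_v(m_v/4)^{\alpha_v}.\tag{15}$$

The second inequality holds for every polynomial $P$ with lexicographic leading term $x^\alpha$, where $x_N$ has highest priority.

Let $E_m$ be the set of $(x_1,\ldots,x_{N-1})$ whose slice of $E$ has measure at least $m$. Since $|E|=\int_0^1|E_m|\,dm$, some $m_N$ satisfies $\sqrt{m_N}|E_{m_N}|\ge|E|/2$. Apply induction on $E_{m_N}$ to the coefficient of $x_N^{\alpha_N}$ in $P$. On the chosen slice, use Pólya's classical bound: a monic real polynomial of degree $a$ has supremum at least $(m/4)^a$ in modulus on any real set of measure $m$. This proves the claim.

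Now let $E$ be the common sublevel set in $[0,1]^N$, and suppose it has positive volume. Form the Vandermonde determinant $\mathcal V$ of the $M$ monomials of degree at most $L$ at $M$ points of $E$. List the monomials in increasing lexicographic order. Each leading principal minor is the preceding minor times a lexicographically monic polynomial in the new point. Choosing points successively by Equation (15) gives

$$|\mathcal V|\ge2^{-M}\prod_v(m_v/4)^{ML/(N+1)},$$

because each coordinate of $\alpha$ has average $L/(N+1)$.

For an upper bound, put $k_i(\alpha)=\min_{v\in A_i}\alpha_v$ and replace $x^\alpha$ by

$$x^{\alpha-\sum_i k_i(\alpha)\mathbf 1_{A_i}}\prod_i g_i^{k_i(\alpha)}.$$

This change of basis is unitriangular in the given order, so it preserves the determinant. Hence $|\mathcal V|\le M!\,\theta^{\sum_{\alpha,i}k_i(\alpha)}$.

As $L\to\infty$, the vector $\alpha/L$ becomes uniform on the simplex. The average of $k_i(\alpha)/L$ tends to $\int_0^{1/k}(1-kt)^Ndt=1/(k(N+1))$, while $\log(2^MM!)/(ML)\to0$. Comparing the bounds gives $\prod_vm_v\le4^N\theta^{R/k}$, and therefore $|E|\le4^N\theta^{R/(2k)}$.

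Translations preserve leading terms, so this holds on every unit cube. The suprema of the Gaussian density over the integer unit cubes sum to at most $2^N$, which proves Equation (14). □

### B.2 The gradients have no approximate integer relation

For an integer vector $\xi$ indexed by the entries $\iota$, define $f_\xi(X)=\sum_\iota\xi_\iota Z_\iota(X)$.

**Proposition 10 (Nonresonance).** *Let $X=\bar X+\sigma G$ with $0<\sigma\le1/n$. Let $Q\ge1$ be an integer and put $\theta=(\sigma/Q)^{2^{Cd^2}}$. With probability at least $1-\sigma^2$, either $\|X\|_F>1/\sigma$ or*

$$\|\nabla f_\xi(X)\|_F>\theta\qquad\text{for all }0<\|\xi\|_\infty\le Q.\tag{16}$$

*Proof.* Fix $\xi$ and write $f_\xi=\sum_j\langle\Xi_j,Z_j\rangle_F$, with $\Xi_j$ symmetric at symmetric stages. Each $2\Xi_j$ is an integer matrix. Let $r_j=\operatorname{rank}\Xi_j$ and $r=\max_jr_j$.

*Choosing a stage.* Put $\Lambda=2^{15}D^6$ and choose $J$ to maximize $\Lambda^Jr_J$. Then

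$$r\le\Lambda^{d-1}r_J,\qquad \sum_{j>J}r_j\le2r_J/\Lambda.$$

Split $f_\xi=f_{\le J}+f_{>J}$ by stage. The gradient of $\langle\Xi_j,Z_j\rangle_F$ is a sum of at most $D^2$ products containing $\Xi_j$ or its transpose. Therefore

$$\operatorname{rank}\nabla f_{>J}(X)\le s:=\lfloor2D^2r_J/\Lambda\rfloor.\tag{17}$$

By Cauchy–Binet, the nonzero singular values of $2\Xi_J$ have product at least one. Each is at most $2nQ$. Thus $\Xi_J$ has at least $\lceil r_J/2\rceil$ singular values of size at least $t=1/(4nQ)$.

If $J=1$, the gradient is $\Xi_1$ plus a matrix of rank less than $\lceil r_1/2\rceil$. Its norm is then at least $t>\theta$. From now on let $J\ge2$, let $\ell$ be the degree of $Z_J$, and put $k=\ell-1$.

*Extracting a matrix product.* Define

$$S=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad M=\begin{pmatrix}\Xi_J&0\\0&0\end{pmatrix}\ (\ell\text{ even}),\qquad M=\frac12\begin{pmatrix}0&\Xi_J\\\Xi_J^\top&0\end{pmatrix}\ (\ell\text{ odd}).$$

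Then $\langle\Xi_J,w_\ell(X)\rangle_F=\operatorname{tr}(MS^\ell)$. Its gradient is twice the upper-right block of the symmetric matrix $\Gamma=\sum_{i=0}^kS^iMS^{k-i}$.

Set $\rho=\lceil r_J/(8D)\rceil$, $\nu=\lfloor n/(8D^2)\rfloor$, and $m=\rho+D\nu\le n/(2D)$. We choose mutually orthogonal subspaces $E_0,\ldots,E_k$ alternately in the first and second summands of $\mathbb R^n\oplus\mathbb R^n$. The space $E_0$ has dimension $\rho$, and the others have dimension $m$. Consider matrices $S$ whose only nonzero blocks are $T_i$ at $(E_{i-1},E_i)$ and their transposes. We arrange that one block of $\Gamma$ equals

$$\Psi\,T_1\cdots T_k,\qquad \Psi\text{ diagonal},\quad|\Psi_{aa}|\ge t/D.\tag{18}$$

For odd $\ell$, span $E_0$ by the top $\rho$ left singular vectors of $\Xi_J$. Choose the other spaces orthogonal to $ME_0$. Then $S$ annihilates $ME_0$, so only the term $MS^k$ contributes to the block $(ME_0,E_k)$. This gives Equation (18).

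For even $\ell$, let $\mu$ be a median eigenvalue of $\Xi_J$. Pair eigenvectors from opposite sides of the median, and choose a unit vector with Rayleigh quotient $\mu$ in each resulting plane. These vectors span a space $\mathcal W$ of dimension $\lfloor n/2\rfloor$ on which $\Xi_J$ compresses to $\mu I$. If $|\mu|\ge t/D$, take $E_0\subset\mathcal W$. Otherwise, span $E_0$ by eigenvectors whose eigenvalues have modulus at least $t$. In both cases choose $E_2,E_4,\ldots$ inside $\mathcal W\cap E_0^\perp$.

The compression of $M$ to $\bigoplus_iE_i$ is now block diagonal. A product of $k$ factors $S$ can connect $E_0$ to $E_k$ only by advancing at every step. The block $(E_0,E_k)$ therefore has the form (18), where $\Psi$ is the compression of $\Xi_J$ to $E_0$ plus $(\ell/2-1)\mu I$.

*Separating leading monomials.* For $1\le a\le\rho$ and $1\le b\le\nu$, consider the entries

$$(T_i)_{a+(i-1)b,\ a+ib},\qquad 1\le i\le k.$$

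These sets are disjoint for distinct $(a,b)$. Their number is $R=\rho\nu\ge r_Jn/(2^7D^3)$. The corresponding $kR$ coordinates of $G$ are independent standard Gaussians. Condition on its component orthogonal to these coordinates.

Fix a matrix $W$. Consider the coordinate of $\nabla f_{\le J}(X)-W$ corresponding to entry $(a,a+kb)$ of the block in Equation (18). It is a polynomial of degree $k$ in the remaining Gaussians. Its top-degree monomials are paths from $a$ to $a+kb$, each with coefficient of modulus at least $t_0=(\sigma/K)^Dt/D$.

Order monomials first by degree, then by the negative sum of their squared step lengths, and then lexicographically. By strict convexity, the leading path is the arithmetic progression with step $b$. Lemma 9 and the smallness of $\theta$ give

$$\Pr\big(\|\nabla f_{\le J}(X)-W\|_F\le2\theta\big)\le8^{kR}(2\theta/t_0)^{R/(2k)}\le\theta^{R/(4k)}\le\theta^{r_Jn/(2^9D^4)}.\tag{19}$$

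*Taking union bounds.* When $\|X\|_F\le1/\sigma$, we have $\|\nabla f_{>J}(X)\|_F\le(Q/\sigma)^{CD}\le1/\theta$. Matrices of rank at most $s$ and norm at most $1/\theta$ have a $\theta$-net of size at most $\theta^{-10sn}$. To obtain one, use two $n\times s$ factors with entries bounded by $1/\theta$ and round them to multiples of $\theta^3$. Equations (17) and (19) now imply

$$\Pr\big(\|X\|_F\le1/\sigma,\ \|\nabla f_\xi(X)\|_F\le\theta\big)\le\theta^{r_Jn/(2^{10}D^4)}\le\theta^{rn/\Lambda^d}.$$

A matrix is determined by its rank and the rows and columns through a maximal invertible minor. There are consequently at most

$$\big((r+1)n^{2r}(4Q+1)^{2rn}\big)^d\le(5Q)^{4drn}$$

vectors $\xi$ with maximal rank $r$. Summing over $r\ge1$ proves the proposition for a sufficiently large constant in the definition of $\theta$. □

### B.3 From nonresonance to rounding errors

*Proof of Theorem 6.* Put $g=\sigma^{8D}$, $\epsilon=g^5$, $Q=\lceil g^{-11}\rceil$, and $\eta=u^{2/3}$. Split the Gaussian perturbation into independent parts:

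$$X^\circ=\bar X+\sqrt{\sigma^2-\eta^2}\,G_1,\qquad X=X^\circ+\eta G_2.$$

Let $\theta\le g$ be given by Proposition 10 for $X^\circ$. Equation (8) ensures that $\eta\le\sigma/2$ and $u\le\theta^{60}$. Since $C^d=n^{O(1)}$, the first two derivatives of all stages are bounded by $n^{O(1)}$ within Frobenius distance $2\sqrt\sigma$ of $\bar X$.

*Fixing the spacings.* Except with probability $\sigma/4$, the following three properties hold:

- $\|X^\circ-\bar X\|_F\le\sqrt\sigma$, and hence $\|Z_j(X^\circ)\|_{\rm op}\le2K$.
- Equation (16) holds at $X^\circ$.
- Every $|Z_\iota(X^\circ)|$ is at least $g$ from every power of two, and hence from zero.

The first follows from the fourth moment of $\|G_1\|_F$, and the second from Proposition 10. For the third, each entry is a polynomial in $G_1$ with a top-degree coefficient of modulus at least $(\sigma/2K)^D$. Its Hermite expansion gives the same lower bound on its standard deviation. By Carbery–Wright, it hits a given interval of radius $2g$ with probability at most $CD\sigma^7$. The excluded values in $[-2K,2K]$ are covered by $CD\log(1/\sigma)$ such intervals, so a union bound suffices.

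Condition on such an $X^\circ$ and put $h_\iota=h(Z_\iota(X^\circ))\ge gu/2$. Let $H$ be a power of two in $[2Ku,4Ku)$, so that every $H/h_\iota$ is a positive integer. Except with probability $n^2\sigma^2$,

$$\|X-X^\circ\|_F\le\eta/\sigma\le u^{0.65}.$$

By Equation (9), all exact and computed values considered below are then within $n^{O(1)}u^{0.65}<g$ of the exact values at $X^\circ$. They all use the spacings $h_\iota$.

*Equidistribution of exact values.* Linearize the vector $(Z_\iota(X)/H)_\iota$ at $X^\circ$. The error in each coordinate is at most $n^{O(1)}u^{0.3}\le\epsilon$. The linearized vector is Gaussian. At a frequency $0<\|\xi\|_\infty\le Q$, its characteristic function has modulus at most

$$\exp(-2\pi^2\eta^2\theta^2/H^2)\le\exp(-u^{-1/2}).$$

The sum over all such frequencies is at most $\sigma^2$.

Reduce this vector modulo one and add independent Fejér noise of order $Q$ to each coordinate. The resulting density is uniformly within $\sigma^2$ of one. All noise coordinates are within $\epsilon$ of zero, except with probability $dn^2/(2Q\epsilon)\le\sigma^2$. We can therefore couple $X$ with independent uniform variables $\Omega_\iota\in[0,1)$ so that, except with probability $O(n^2\sigma^2)$,

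$$\|Z_\iota(X)/H-\Omega_\iota\|_{\mathbb T}\le2\epsilon\qquad\text{for all }\iota.\tag{20}$$

*Independence of computed errors.* Let $\mathcal L_j$ be the derivative of $F_j$ at the exact stages of $X^\circ$. Write $\{x\}$ for the fractional part. Starting from $L_1=0$, define

$$L_j=\mathcal L_j[\mathsf E_{<j}],\qquad v_\iota=\left\{\frac{H\Omega_\iota+L_\iota}{h_\iota}+\frac12\right\},\qquad \mathsf E_\iota=L_\iota+h_\iota(\tfrac12-v_\iota).$$

The ratio $H/h_\iota$ is an integer, and $L_j$ depends only on variables from earlier stages. Hence the $v_\iota$ are independent and uniform. All lie in $[g^2,1-g^2]$, except with probability $2dn^2g^2$.

The actual rounding error is $h_\iota(\frac12-\tilde v_\iota)$, where $\tilde v_\iota=\{Y_\iota/h_\iota+\frac12\}$. We show inductively that

$$\|\widehat Z_j-Z_j(X)-\mathsf E_j\|_F\le C^jn\epsilon u,\qquad|\tilde v_\iota-v_\iota|\le g^3.\tag{21}$$

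Let $W_j=Y_j-Z_j(X)-L_j$. Since $F_j$ is quadratic, $\|W_j\|_F$ is at most a constant times the preceding Frobenius bounds, plus $n^{O(1)}u^{1.65}\le\epsilon u$. Equation (20) gives

$$h_\iota\|\tilde v_\iota-v_\iota\|_{\mathbb T}\le2\epsilon H+|W_\iota|.$$

The circular distance is thus at most $n^{O(1)}g^4\le g^3$. It equals the ordinary distance because $v_\iota\in[g^2,1-g^2]$. The new Frobenius error is at most $2\|W_j\|_F+2n\epsilon H$, which closes the induction. The exceptional probabilities sum to less than $\sigma$, proving (i).

*Transfer of paired differences.* Run the stochastic routine at $X^\circ$ and $X^\circ+\Delta$, and denote its values before rounding by $Y^\circ$ and $Y^{\circ\prime}$. Use the shared seeds

$$\omega_\iota=\{v_\iota-Y^\circ_\iota/h_\iota\}.$$

They are independent and uniform because $Y^\circ_\iota$ depends only on earlier stages. The stored differences in the stochastic and deterministic pairs are, respectively,

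$$h_\iota\left\lfloor v_\iota+\frac{Y^{\circ\prime}_\iota-Y^\circ_\iota}{h_\iota}\right\rfloor,\qquad h_\iota\left\lfloor\tilde v_\iota+\frac{Y'_\iota-Y_\iota}{h_\iota}\right\rfloor.$$

Suppose these agree at all earlier stages. Since $F_j$ is quadratic, the differences before rounding then agree to within $n^{O(1)}u^{1.65}$. By Equation (21), the two floor arguments differ by less than $g^2$. The first is within $g^2$ of an integer with probability $2g^2$. A union bound and induction show that all stored differences agree exactly, outside total probability $2\sigma$. On this event neither deterministic run meets a tie.

The exact differences at $X$ and at $X^\circ$ also agree to within $n^{O(1)}u^{1.65}$. This is negligible beside the lower bounds in Equations (5) and (7), which are at least $cu/\sqrt n$. Finally, if $\bar X$ is regular, then $X^\circ$ is regular with constant $2K$, and the good entries of $\bar X$ keep their spacings. Applying the results of Appendix A to the stochastic pair proves (ii). □
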